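# On necessary and sufficient conditions for the robust existence of strict piecewise quadratic Lyapunov functions for gene regulatory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider piecewise affine gene regulatory networks with fixed thresholds and polytopic uncertainty in the production and degradation rates. For uncertain production rates, Pasquini and Angeli gave sufficient LMI conditions for every realization to admit a piecewise quadratic Lyapunov function. We give necessary and sufficient conditions for continuous strict Lyapunov functions, defined on finite polyhedral refinements of the threshold partition of a bounded region. A network has such a function if and only if every solution that stays in the region under an integrable disturbance has finite length. Suppose moreover that no focal set meets the boundary of its own domain. Then all realizations have such a function if and only if each has finitely many equilibria and explicit LMIs are feasible on some finite subdivision of the state region and of the parameter polytope. Sliding modes, Zeno solutions and multiple parameter-dependent equilibria are allowed, and the conditions imply that every solution remaining in the region converges to an equilibrium.

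## I. INTRODUCTION

The rates in a model of gene expression are rarely known accurately, so conclusions on its long-term behaviour should hold over a range of parameters. For the piecewise affine (PWA) model of a gene regulatory network (GRN), the state transition graph (STG) provides conclusions of this kind [4], [5], but it is often inconclusive when it contains cycles.

In [3], Pasquini and Angeli search for piecewise quadratic (PWQ) Lyapunov functions through linear matrix inequalities (LMIs). In [1] they consider a polytope of production rates with a common STG. They prove that, if certain LMIs are feasible, convex combinations of extremal functions are non-increasing for the corresponding systems. Robust convergence is left there as a question. In [2] they obtain convergence, in the sense of measure, to a set of domains. All these conditions are sufficient ones.

Converse results are known in neighbouring settings. For strongly asymptotically stable inclusions with a smooth Lyapunov function, linear programming finds a PWA one outside a neighbourhood of the equilibrium [9]. Smooth monotone functions for cone fields are constructed in [10], [11]. These results do not give a function with finitely many pieces at an equilibrium on the thresholds, which may be a saddle, may be reached through infinitely many switchings, and may move with the parameters.

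We prove two equivalences for continuous strict Lyapunov functions on finite polyhedral partitions of a bounded region.

- Theorem 1 characterizes their existence by a finite length property of the solutions. It needs no genericity hypothesis.
- Theorem 2 shows that a localized form of the LMIs of [1], together with finiteness of the equilibria, is necessary and sufficient for robust existence. It assumes that no focal set meets the boundary of its own domain. The STG need not be common, and the degradation rates may be uncertain. The conditions imply convergence to an equilibrium in the ordinary sense.

The main tool is a PWA approximation lemma that respects a different gradient constraint on each cell of a complex. We also borrow the storage functions of [12], the passage through Lipschitz functions of [10], and the tangential regularization of [13].

Sections II–IV give the notation, the model and the problem. Sections V and VI prove the two theorems. Section VII contains two examples, and Section VIII discusses the limits of the results.

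## II. NOTATION AND MATHEMATICAL BACKGROUND

The norm $\|\cdot\|$ is Euclidean, $\mathrm{dist}_p$ is the distance in the $p$-norm, and $S_L$ is the standard simplex in $\mathbb R^L$.

A *complex* $\mathcal K$ is a finite family of compact convex polytopes, called cells, that is closed under taking faces and in which intersecting cells meet in a common face. Its union is $|\mathcal K|$. For a cell $T$, $\operatorname{lin}T$ is the linear space parallel to its affine hull, and $\nabla_TW\in\operatorname{lin}T$ is the gradient of $W|_T$. "Almost everywhere on $T$" refers to Lebesgue measure of dimension $\dim T$.

A function on $|\mathcal K|$ is *PWA* (*PWQ*) if it is continuous and has degree at most one (two) on each cell of some subdivision. Finitely many subdivisions have a common refinement. PWA functions are closed under sums, minima and compositions, and they extend from subpolyhedra [15].

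We use two facts about a polytope $P$.

**(F1)** If an affine map $A$ vanishes somewhere on $P$, there is $\kappa$ such that $\mathrm{dist}(g,P\cap A^{-1}(0))\le\kappa\|A(g)\|$ for all $g\in P$. This is Hoffman's bound [14].

**(F2)** If $0\in P$, there is $r_0>0$ such that every nonzero $a\in P$ equals $ta'$ with $t\in(0,1]$, $a'\in P$ and $\|a'\|\ge r_0$. Indeed, $P$ agrees with a cone near $0$.

## III. PIECEWISE AFFINE MODEL OF A GRN

The model is $\dot x=f(x)-Cx$, where $C=\operatorname{diag}(c_i)$, $c_i>0$, and $f\ge0$ is constant on the boxes determined by finitely many positive thresholds. Let $B=\prod_i[0,b_i]$, where $b_i$ exceeds the thresholds of $x_i$ and all values of $f_i/c_i$. Every solution in $\mathbb R^n_+$ enters $B$ and stays there.

A *domain* $D$ is a product whose $i$th factor is either a threshold or a component of $[0,b_i]$ with the thresholds removed. Let $I_D$ be the set of indices of the first kind, and put $\partial D=\overline D\setminus D$. The domain is *regulatory* if $I_D=\emptyset$, in which case $f_D$ is the value of $f$ on it. Otherwise it is *switching*.

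Let $R(D)$ be the set of regulatory domains whose closure contains $D$. Solutions are those of the Filippov inclusion [6]

$$\dot x\in H(x):=\operatorname{conv}\{f_{D'}:D'\in R(D)\}-Cx,\qquad x\in D.$$

The velocities tangent to $D$ are described by

$$G_D=\{g\in\operatorname{conv}\{f_{D'}:D'\in R(D)\}:\ g_i=c_ix_i\text{ for }i\in I_D,\ x\in D\},$$

$$F_D(x)=G_D-Cx,\qquad x\in\overline D.$$

Thus $F_D(x)=H(x)\cap\operatorname{lin}\overline D$ for $x\in D$. The possibly empty polytope $C^{-1}G_D\subset\prod_i[0,b_i)$ is the *focal set* of $D$. A point $e$ is an *equilibrium* if $0\in H(e)$. If $x\in\overline D$ and $0\in F_D(x)$, then $x$ is an equilibrium.

Fix a nonempty union $X$ of closures of regulatory domains. One may take $X=B$, or omit the sink domains as in [1]. From now on, only domains and equilibria contained in $X$ are considered, and $E$ is the set of these equilibria.

A *partition* is a subdivision of the complex formed by the closed regulatory boxes of $X$ and their faces. A *piece* of $D$ is a cell $T\subset\overline D$ with $\dim T=\dim D$. The pieces of $D$ cover $\overline D$.

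## IV. PROBLEM FORMULATION

Take $L$ extremal systems $(f^k,C^k)$ with the same thresholds, and a box $B$ valid for all of them. For $\lambda\in S_L$, the system $\sigma^\lambda$ has rates

$$f^\lambda=\sum_k\lambda_kf^k,\qquad C^\lambda=\sum_k\lambda_kC^k.$$

Let $\bar v>0$ bound the velocities of all these systems on $B$.

Constant functions are always non-increasing, so a converse theorem needs a notion of strict decrease.

**Definition 1.** A PWQ function $V$ on a partition of $X$ is a *strict Lyapunov function* if, for every domain $D$ and every piece $T$ of $D$,

$$\nabla_TV(x)\cdot v<0\qquad\text{for all }x\in T,\ v\in F_D(x)\setminus\{0\}.\tag{1}$$

**Problem 1.** Find necessary and sufficient conditions for every $\sigma^\lambda$ to have a strict Lyapunov function on $X$.

The following hypothesis is used only in Section VI, where it replaces the common STG assumed in [1].

**Assumption 1.** For all $\lambda\in S_L$, all domains $D\subset X$ and all $x\in\partial D$, we have $0\notin F^\lambda_D(x)$.

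It says that no focal set meets the boundary of its own domain. Genericity conditions of this kind are customary [4]. Equilibria in switching domains are allowed.

## V. FINITE LENGTH APPROACH

This section concerns a single system.

**Definition 2.** The system has the *finite length property* on $X$ if $\int_0^\infty\|\dot x\|\,dt<\infty$ for every locally absolutely continuous $x:[0,\infty)\to X$ such that

$$\dot x\in H(x)+u\quad\text{a.e.},\qquad\int_0^\infty\|u\|\,dt<\infty.\tag{2}$$

**Theorem 1.** *The following are equivalent.*

*(a) There is a strict Lyapunov function on $X$.*

*(b) The finite length property holds on $X$.*

*(c) There is a PWA function $V$ on a partition of $X$ such that, on every piece $T$ of every domain $D$,*

$$\nabla_TV(x)\cdot v\le-\|v\|\qquad\text{for all }x\in T,\ v\in F_D(x).\tag{3}$$

*In this case $E$ is finite, and every solution of (2) in $X$ converges to a point of $E$.*

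### A. Approximation on a complex

Ordinary mollification mixes gradients from different domains, and so destroys the decrease conditions. The next lemma takes its place.

**Lemma 1.** *Let $W$ be Lipschitz on $|\mathcal K|$. For each cell $T$, let $\Phi_T:T\times\operatorname{lin}T\to\mathbb R$ be continuous, convex in its second argument, and such that $\Phi_T(x,\nabla_TW(x))\le0$ a.e. on $T$. For every $\eta>0$ there is a PWA function $V$ with*

$$|V-W|\le\eta,\qquad\Phi_T(x,\nabla_TV(x))\le\eta\quad\text{a.e. on each }T.\tag{4}$$

*Proof.* Call a continuous function *piecewise smooth* if it agrees with a $C^1$ function on each closed cell of a subdivision. It suffices to find a piecewise smooth $V$. Indeed, triangulate its subdivision and apply edgewise refinements [16]. Their mesh tends to zero, and their simplices have finitely many shapes up to scaling. Hence the affine interpolants converge uniformly, together with their gradients on every cell.

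We use induction on $m=\dim\mathcal K$, the case $m=0$ being trivial. For fixed $m$ we prove the following statement by downward induction on $k$.

> $(A_k)$ Suppose that $W$ is defined and satisfies the hypotheses only on a relatively open set $O\subset|\mathcal K|$. Let $Y\subset O$ be compact and meet no cell of dimension less than $k$. For every $\eta>0$, some piecewise smooth function satisfies (4) near $Y$.

Statement $(A_{m+1})$ is vacuous and $(A_0)$ gives the lemma. Assume $(A_{k+1})$, and let $\ell$ be a Lipschitz constant of $W$.

*Step 1: localization.* Let $x_0\in Y$ lie in the relative interior of the cell $S$. Use orthonormal coordinates $(z,y)\in\operatorname{lin}S\times(\operatorname{lin}S)^\perp$ centred at $x_0$, and put

$$N_r=\{(z,y)\in|\mathcal K|:\ \|z\|_\infty\le r,\ \|y\|_\infty\le r\}.$$

Choose $r$ so small that:

- $N_{3r}\subset O$, and $N_{3r}$ meets only cells $T\supset S$;
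- each such cell agrees there with $\operatorname{lin}S\times K_T$, where the cones $K_T$ form a polyhedral fan;
- $|\Phi_T(x,p)-\Phi_T(x_0,p)|\le\eta/4$ for $x\in T\cap N_{3r}$ and $\|p\|\le\ell$.

The compact convex set

$$Q_T=\{p\in\operatorname{lin}T:\ \|p\|\le\ell,\ \Phi_T(x_0,p)\le\eta/4\}$$

contains $\nabla_TW$ a.e. on $T\cap N_{3r}$. For every $\delta>0$ we shall construct a piecewise smooth $V$ on $N_r$ with

$$|V-W|\le2\delta,\qquad\mathrm{dist}(\nabla_TV,Q_T)\le5\delta\quad\text{a.e.}\tag{5}$$

This implies $(A_k)$. Cover $Y$ by the relative interiors of finitely many sets $N_r$, and fix a subordinate smooth partition of unity $\chi_i$. With $V_i$ as in (5), the function $V=\sum\chi_iV_i$ satisfies, near $Y$,

$$\nabla_TV=\sum\chi_i\nabla_TV_i+\sum(V_i-W)\nabla_T\chi_i.$$

This vector is within $O(\delta)$ of a convex combination of vectors $p$ with $\|p\|\le\ell$ and $\Phi_T(x,p)\le\eta/2$. Convexity and uniform continuity give (4) for small $\delta$.

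*Step 2: smoothing along $S$.* Convolve $W$ in $z$ alone with a narrow smooth probability kernel. We obtain $W_1$ with $|W_1-W|\le\delta$ on $N_{2r}$. If $S$ is a point, take $W_1=W$.

By Fubini's theorem, dominated convergence and convexity, $\nabla_TW_1(z,y)\in Q_T$ in $N_{2r}$ for every $z$ and almost every $y\in K_T$. The function $w(z)=W_1(z,0)$ is smooth. Differentiating the kernel gives

$$\|\nabla_zW_1(z,y)-\nabla w(z)\|=O(\|y\|).\tag{6}$$

*Step 3: averaging over scales.* Fix $z$ with $\|z\|_\infty\le r$. On bounded subsets of $\bigcup K_T$, and for large $t$, define

$$h^t(y)=\frac1t\int_t^{2t}e^s\big(W_1(z,e^{-s}y)-w(z)\big)\,ds.$$

These functions are $\ell$-Lipschitz and vanish at $0$. Along a sequence $t\to\infty$ they converge locally uniformly to a function $h$. Shifting the integration interval gives $h^t(\alpha y)-\alpha h^t(y)=O(1/t)$ for fixed $\alpha>0$ and $y$. So $h$ is positively homogeneous of degree one.

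On a convex set, a Lipschitz function has its gradient a.e. in a given compact convex set exactly when its increments are bounded by the support function of that set. This property passes to averages and to limits. By (6), therefore,

$$(\nabla w(z),\nabla_{K_T}h)\in Q_T\quad\text{a.e. on }K_T.\tag{7}$$

*Step 4: reduction of dimension.* Intersect the cones $K_T$ with the faces of the sphere $\|y\|_\infty=1$. This gives a complex $\mathcal K'$ of dimension at most $m-1$.

Suppose that $T'\in\mathcal K'$ generates a full-dimensional subcone of some $K_T$. This $T$ is then unique. Let $\nu\in\operatorname{span}T'$ satisfy $\nu\cdot y=1$ on $T'$. If a function $g$ on $T'$ has gradient $p$ at $y$, its homogeneous extension has gradient $p+(g(y)-p\cdot y)\nu$ along the ray of $y$. Put

$$\Phi_{T'}(y,p)=\mathrm{dist}\Big(\big(\nabla w(z),\ p+(h(y)-p\cdot y)\nu\big),\ Q_T\Big),$$

and put $\Phi_{T'}=0$ on the other cells.

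By (7) and the induction on $m$, the lemma applies to $h$ on $\mathcal K'$. Use a sufficiently small tolerance and extend the result homogeneously. We obtain a continuous conewise linear function $h_z$ with

$$\mathrm{dist}\big((\nabla w(z),\nabla_{K_T}h_z),Q_T\big)\le\delta\quad\text{a.e. on each }K_T.$$

For $T=S$ this holds because $\nabla w(z)\in Q_S$. If $\mathcal K'$ is empty, take $h_z=0$.

*Step 5: gluing.* Choose finitely many points $z_j$ and a smooth partition of unity $\psi_j$ on $\|z\|_\infty\le r$, with $\|\nabla w-\nabla w(z_j)\|\le\delta$ on the support of $\psi_j$. Set

$$V_{\rm in}(z,y)=w(z)+\sum_j\psi_j(z)h_{z_j}(y).$$

The terms $h_{z_j}\nabla\psi_j$ are $O(\|y\|)$. Hence there are $A>0$ and $r_1\in(0,r)$ such that, for $\|y\|_\infty\le r_1$,

$$|V_{\rm in}-W_1|\le A\|y\|_\infty\le\delta,\qquad\mathrm{dist}(\nabla_TV_{\rm in},Q_T)\le3\delta.$$

Since $\int_0^{r_1}dt/t=\infty$, there are $r_2\in(0,r_1)$ and a $C^1$ function $\beta$ with values in $[0,1]$ such that $\beta=1$ on $[0,r_2]$, $\beta=0$ on $[r_1,\infty)$ and $At|\beta'(t)|\le\delta$.

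The compact set $N_r\cap\{\|y\|_\infty\ge r_2\}$ meets only cells that strictly contain $S$, and these have dimension at least $k+1$. Apply $(A_{k+1})$ to $W_1$ and the constraints $\mathrm{dist}(\cdot,Q_T)$. We get a piecewise smooth $V_{\rm out}$ satisfying, on that set,

$$|V_{\rm out}-W_1|\le Ar_2,\qquad\mathrm{dist}(\nabla_TV_{\rm out},Q_T)\le\delta.$$

Define $V=\beta(\|y\|_\infty)V_{\rm in}+(1-\beta(\|y\|_\infty))V_{\rm out}$. Where $\beta$ varies, $|V_{\rm in}-V_{\rm out}|\le2A\|y\|_\infty$. Differentiating the cutoff therefore contributes at most $2\delta$ to the gradient. This proves (5). ∎

### B. Solutions and equilibria

**Lemma 2.** *Let $V$ be PWQ on a partition and let $x(\cdot)$ be absolutely continuous in $X$. For almost every $t$, if $x(t)\in D$ and $T\ni x(t)$ is a piece of $D$, then $\dot x(t)\in\operatorname{lin}T$ and $\frac d{dt}V(x(t))=\nabla_TV(x(t))\cdot\dot x(t)$.*

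*Proof.* Each of the finitely many sets $\{t:x(t)\in T\}$ has at most countably many isolated points. At any other point of such a set where both derivatives exist, compute them along the set. ∎

**Lemma 3.** *The set $E$ is finite if and only if $G_D=\{Ce\}$ whenever $e\in E\cap D$. This holds if $X$ contains no nonconstant periodic solution.*

*Proof.* If the stated condition holds, each domain contains at most one equilibrium.

If it fails, there are $e\in E\cap D$ and $g\in G_D\setminus\{Ce\}$. Note that $Ce\in G_D$. For all small $\varepsilon>0$, the point $e+\varepsilon C^{-1}(g-Ce)$ is an equilibrium in $D$, so $E$ is infinite. Moreover,

$$\dot x=Ce+\varepsilon(1+\sin t)(g-Ce)-Cx$$

has a nonconstant periodic solution within $O(\varepsilon)$ of $e$. Its coordinates are weighted averages of coordinates of points of $C^{-1}G_D$. It therefore lies in $B\cap\operatorname{aff}D$, hence in $D$, and it solves the inclusion. ∎

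### C. Proof of Theorem 1

Clearly (c) implies (a).

**(a) implies (b).** By Lemma 2, a strict Lyapunov function $V$ excludes nonconstant periodic solutions. So $E$ is finite. Let $\omega=\min\{\mathrm{dist}_1(\cdot,E),1\}$. Refine the partition so that $\omega$ is affine on each cell and each cell lies in a closed orthant centred at each $e\in E$. We first show that a multiple of $V+\eta\omega$ satisfies (3) for small $\eta>0$.

Fix a piece $T$ of $D$. On the compact set $T\times G_D$, the vector $v=g-Cx$ vanishes only at finitely many pairs $(e,Ce)$. Outside fixed neighbourhoods of these pairs, the claim follows from (1) by compactness.

Near such a pair write $x=e+y$ and $g=Ce+a$. If $a\ne0$, write $a=ta'$ as in (F2), with $P=G_D-Ce$. By (1) and compactness, $\nabla_TV(x)\cdot(a'-Cy)\le-c_0<0$, uniformly in $a'$ and small $y$. Also $\nabla_TV(x)\cdot(-Cy)\le0$. Combining these with weights $t$ and $1-t$ gives

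$$\nabla_TV(x)\cdot v\le-c_1\|a\|$$

for some $c_1>0$. This also holds for $a=0$. Near $e$ we have $\omega=\|y\|_1$, so

$$\nabla_T\omega\cdot v\le\sqrt n\,\|a\|-\|Cy\|_1.$$

For $\eta<c_1/\sqrt n$, the derivative of $V+\eta\omega$ is thus at most a negative multiple of $\|a\|+\|Cy\|\ge\|v\|$. This proves the claim.

We may now assume that $V$ satisfies (3). Along a solution of (2), write $\dot x=v+u$ with $v\in H(x)$. At almost every time with $x\in D$, Lemma 2 gives $v_i=-u_i$ for $i\in I_D$.

- If $G_D\ne\emptyset$, (F1) gives $v'\in F_D(x)$ with $\|\dot x-v'\|\le\kappa_1\|u\|$.
- If $G_D=\emptyset$, then $\|u\|$ is bounded below by a positive constant. Hence $\|\dot x\|\le\bar v+\|u\|\le\kappa_1\|u\|$.

The gradients of $V$ are bounded, so in both cases

$$\tfrac d{dt}V(x)\le-\|\dot x\|+\kappa_2\|u\|.\tag{8}$$

Integration proves (b).

In particular $x(t)$ has a limit $x_\infty$. If $0\notin H(x_\infty)$, separation and upper semicontinuity give a vector $p$ with $p\cdot v\ge1$ for all $v\in H(x)$ and all $x$ near $x_\infty$. As $u$ is integrable, $p\cdot x(t)\to\infty$, which is impossible. Thus $x_\infty\in E$.

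**(b) implies (c).** By Lemma 3, $E$ is finite. For an absolutely continuous curve $\gamma$ in $X$, let $\operatorname{len}\gamma$ be its length, and define its cost

$$J(\gamma)=\int\mathrm{dist}(\dot\gamma,H(\gamma))\,dt.$$

A segment travelled at speed $\bar v$ costs at most twice its length.

*Step 1: there is $\kappa>0$ with $\operatorname{len}\gamma\le\kappa J(\gamma)$ for all closed curves.* Otherwise, for each integer $k\ge1$, some closed curve has $\operatorname{len}\gamma>k^2J(\gamma)$. By repeating it we may assume $\operatorname{len}\gamma\ge k$. It contains at least $\operatorname{len}\gamma/(2k)$ non-overlapping arcs of length $k$, and one of them costs less than $2/k$.

Mark $k+1$ points on this arc at unit spacing in arclength. Since $X$ is compact, two of them are at distance $o(1)$ as $k\to\infty$. We thus obtain arcs of length at least one whose costs and endpoint distances tend to zero.

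Pass to a subsequence along which both endpoints tend to a point $x_*$, with summable distances from $x_*$ and summable costs. Near $x_*$ the set $X$ is star-shaped about $x_*$. Join successive arcs by two segments through $x_*$. The resulting curve has finite cost and infinite length. Its duration is infinite, because length is at most $\bar v$ times duration plus cost. Taking for $u$ the difference between the velocity and its projection on $H$, we contradict (b).

*Step 2: a Lipschitz function.* Fix a base point in each component of $X$, and define the storage function

$$W(x)=\inf\{\kappa J(\gamma)-\operatorname{len}\gamma:\ \gamma\text{ joins the base point to }x\text{ in }X\}.$$

Closing each curve by a fixed return path shows, by Step 1, that $W$ is finite. For any curve $\gamma$ from $x$ to $x'$,

$$W(x')-W(x)\le\kappa J(\gamma)-\operatorname{len}\gamma.$$

Segments show that $W$ is Lipschitz on each closed box. Two points in intersecting boxes have a point of the intersection between them in every coordinate, and disjoint boxes are at positive distance. Hence $W$ is Lipschitz on $X$, with some constant $\ell$.

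For $g\in G_D$, arcs of $\dot x=g-Cx$ in $D$ have zero cost. Consequently, for almost every $x\in\overline D$,

$$\nabla_{\overline D}W(x)\cdot v\le-\|v\|\qquad\text{for all }v\in F_D(x).\tag{9}$$

*Step 3: making the constraints constant on cells.* We construct a partition such that, on every piece $T$ of every domain $D$ and for almost every $x\in T$,

$$\nabla_TW(x)\cdot v\le-\|v\|/2\qquad\text{for all }v\in G_D-CT.\tag{10}$$

This property survives refinement, so we may treat one domain at a time. We may assume $\dim D>0$ and $G_D\ne\emptyset$. For $x$ satisfying (9), consider the convex cone

$$\Omega_x=\{v:\nabla_{\overline D}W(x)\cdot v+\|v\|/2\le0\}.$$

With $\delta=1/(2\ell+1)$, it contains the ball of radius $\delta\|v\|$ about every $v\in F_D(x)$.

The set $E_D=\{e\in\overline D:Ce\in G_D\}\subset E$ is finite. Let $r_0$ be valid in (F2) for all the polytopes $G_D-Ce$, $e\in E_D$. Choose $r>0$ such that $\|Cy\|\le\delta r_0/2$ for $\|y\|\le2r$.

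Through each $e\in E_D$, draw finitely many hyperplanes so that the unit vector $C(x-e)/\|C(x-e)\|$ varies by at most $\delta$ on each resulting closed cone minus its apex. Take a partition of mesh at most $r$ that respects these hyperplanes.

Suppose that $T$ is within $r$ of some $e\in E_D$, and let $x=e+y\in T\setminus\{e\}$ satisfy (9). If $a'\in G_D-Ce$ and $\|a'\|\ge r_0$, then $\|Cy\|\le\delta\|a'-Cy\|$, so $a'\in\Omega_x$. By (F2), $G_D-Ce\subset\Omega_x$. Since $-Cy\in F_D(x)$, the choice of the cones also gives $-C(T-e)\subset\Omega_x$. Adding the two inclusions proves (10).

At distance at least $r$ from $E_D$, the vectors of $F_D$ have norm at least some $c>0$. There (10) holds once the mesh is also at most $\delta c/\|C\|$.

*Step 4: approximation.* Apply Lemma 1 to this partition with $\eta=1/4$. On each piece $T$ of $D$ for which $G_D-CT$ contains a nonzero vector, use

$$\Phi_T(p)=\tfrac12+\sup\{p\cdot v/\|v\|:\ v\in G_D-CT,\ v\ne0\}.$$

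On all other cells use $\Phi_T=0$. These functions are convex and Lipschitz, and (10) is the hypothesis of the lemma. Four times the resulting PWA function satisfies (3). ∎

## VI. LOCAL LMIS APPROACH

Theorem 1 gives a separate function and partition for each $\lambda$. Inequality (3) does not persist when an equilibrium moves, so compactness of $S_L$ alone does not give a finite test. We shall instead test for a function that may be flat inside a domain, and restore strictness by an explicit correction.

### A. The feasibility problem

Fix a partition $\mathcal P$ and a simplex $\Lambda=\operatorname{conv}\{\mu^1,\dots,\mu^L\}\subset S_L$. For a piece $T$ of $D$, put $\varepsilon_T=1$ if $T$ meets $\partial D$, and $\varepsilon_T=0$ otherwise.

Following the description of sliding modes in [1], let $\widehat G_D(\Lambda)$ be the polytope of pairs

$$(g,\widehat C)\in\operatorname{conv}\{(f^{\mu^k}_{D'},C^{\mu^k}):\ D'\in R(D),\ 1\le k\le L\}$$

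such that $(g-\widehat Cx)_i=0$ for $i\in I_D$ and $x\in D$. It contains $G_D^\lambda\times\{C^\lambda\}$ for every $\lambda\in\Lambda$.

The unknowns are continuous functions $U^1,\dots,U^L$, quadratic on each cell of $\mathcal P$. On each piece $T$ of a regulatory domain $D$, write $a_{jk}(x)=\nabla_TU^j(x)\cdot(f_D^{\mu^k}-C^{\mu^k}x)$ and require

$$a_{jk}(x)+a_{kj}(x)\le-2\varepsilon_T,\qquad j\le k.\tag{11}$$

This pairing of cross terms is in the spirit of [8]. On each piece $T$ of a switching domain $D$, require

$$\nabla_TU^k(x)\cdot(g-\widehat Cx)\le-\varepsilon_T\tag{12}$$

for every $k$ and every vertex $(g,\widehat C)$ of $\widehat G_D(\Lambda)$.

Each requirement has the form $\bar x^\top Q\bar x\le0$ on $T$, with $\bar x=(x,1)$ and $Q$ symmetric. Let $\Gamma_T$ have the columns $\bar\xi$, where $\xi$ ranges over the vertices of $T$. As in [7], we enforce the requirement by

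$$\Gamma_T^\top Q\Gamma_T+M\preceq0,\qquad M=M^\top\text{ entrywise nonnegative}.\tag{13}$$

Call the resulting problem $\mathrm{LMI}(\mathcal P,\Lambda)$.

For an affine inequality, (13) loses nothing. The entries of $\Gamma_T^\top Q\Gamma_T$ are then averages of two vertex values, and one can take $M=-\Gamma_T^\top Q\Gamma_T$.

Let $\lambda=\sum t_k\mu^k$ with $t\in S_L$, and put $U^\lambda=\sum t_kU^k$. Summing (11) over all ordered pairs with weights $t_jt_k/2$, and (12) with weights $t_k$, gives

$$\nabla_TU^\lambda(x)\cdot v\le-\varepsilon_T\qquad\text{for }x\in T,\ v\in F_D^\lambda(x).\tag{14}$$

**Remark 1.** For constant $C$, the regulatory constraints of [1] impose $a_{kk}\le0$ and $a_{jk}+a_{kj}-a_{jj}-a_{kk}\le0$. Together with its sliding constraints, they imply (11) and (12) on the threshold partition, with $\Lambda=S_L$ and zero margins. The derivation of (14) does not use continuity, so it recovers the monotonicity result of [1] on $X$.

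**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(i) Every $\sigma^\lambda$ has a strict Lyapunov function on $X$, on a partition that may depend on $\lambda$.*

*(ii) Every $\sigma^\lambda$ has the finite length property on $X$.*

*(iii) Every $\sigma^\lambda$ has finitely many equilibria in $X$, and there are a partition $\mathcal P$ and a finite triangulation of $S_L$ such that $\mathrm{LMI}(\mathcal P,\Lambda)$ is feasible for each maximal simplex $\Lambda$.*

*When they hold, the subdivisions in (iii) can be chosen so that each problem has a PWA solution $U^1=\dots=U^L$. Every solution of (2) in $X$ converges to an equilibrium. For $u=0$, the lengths of the solutions in $X$ have a bound independent of $\lambda$ and of the initial state.*

Theorem 1 gives the equivalence of (i) and (ii), and the convergence statement. The rest is proved in the next two subsections.

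### B. Sufficiency

Assume (iii). Let $Z_D$ be the union of the pieces of $D$ with $\varepsilon_T=0$. These sets are compact and $Z_D\subset D$, so they are pairwise disjoint.

Fix $\lambda$ and omit it from the notation for the dynamics. For each $D$ we define a function $\rho_D$ that satisfies (3) on $\overline D$.

- If $G_D=\emptyset$, put $\rho_D=0$.
- If $D$ contains an equilibrium $e$, Lemma 3 gives $F_D(x)=\{-C(x-e)\}$. Put $\rho_D(x)=\|x-e\|_1$.
- Otherwise, let $v_*$ be the point of least norm in $G_D-C\overline D$, which is nonzero by Assumption 1. Put $\rho_D(x)=-\bar v\,(v_*\cdot x)/\|v_*\|^2$. Since $v_*\cdot v\ge\|v_*\|^2$ on that convex set, the derivative of $\rho_D$ is at most $-\bar v$.

In the last case $\|v_*\|$ has a positive lower bound independent of $\lambda$. Indeed, for $x\in\overline D$ and $g\in G_D$, the segment from $x$ to $C^{-1}g$ lies in $B\cap\operatorname{aff}D$ and ends outside $D$. It therefore meets $\partial D$ at a point $x'$, and $\|g-Cx\|\ge\|g-Cx'\|$. By Assumption 1, the latter norm has a positive minimum on the compact set

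$$\{(\lambda,g,x'):\ \lambda\in S_L,\ g\in G_D^\lambda,\ x'\in\partial D\}.$$

Thus the functions $\rho_D$ are bounded and Lipschitz on $X$, uniformly in $\lambda$. For a large constant $A$ independent of $\lambda$, the PWA function

$$\rho^\lambda=\min_{D:\,Z_D\ne\emptyset}\big(\rho_D+A\,\mathrm{dist}_\infty(\cdot,Z_D)\big)$$

equals $\rho_D$ on $Z_D$. If all the $Z_D$ are empty, take $\rho^\lambda=0$. Let $\ell$ be a Lipschitz constant valid for all $\rho^\lambda$. Using a simplex that contains $\lambda$, define

$$V^\lambda=(\ell+1)\bar v\,U^\lambda+\rho^\lambda.\tag{15}$$

On a piece with $\varepsilon_T=1$, (14) bounds the derivative of $V^\lambda$ by $-(\ell+1)\bar v+\ell\bar v\le-\|v\|$. On a piece with $\varepsilon_T=0$, the first term has nonpositive derivative and the second satisfies (3).

Hence $V^\lambda$ satisfies (3) on a refinement of $\mathcal P$, which proves (i). The functions (15) are uniformly bounded. Integrating (3) along solutions, by Lemma 2, gives the uniform bound on length.

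### C. Necessity

Assume (i). By Theorem 1, every system has finitely many equilibria. Fix $\lambda_0$, and let $V$ be a PWA function satisfying (3) for $\sigma^{\lambda_0}$. We construct a PWA function $U$ such that every piece $T$ of every domain $D$ satisfies one of the following:

$$\nabla_TU=0\quad\text{and}\quad T\cap\partial D=\emptyset;\tag{16a}$$

$$\nabla_TU\cdot v\le-2\quad\text{for all }x\in T,\ v\in F_D^{\lambda_0}(x).\tag{16b}$$

In Steps 1 and 2 all objects refer to $\sigma^{\lambda_0}$.

*Step 1: a function of the switching variables alone.* Let $e\in E\cap D$. Write $y=y^\parallel+y^\perp$ for the components parallel and orthogonal to $D$. Let $T_1,\dots,T_q$ be the pieces of $D$ containing $e$, and put $p_k=\nabla_{T_k}V$.

The solutions of $\dot x=Ce-Cx$ starting in $D$ stay in $D$ and tend to $e$. So $e$ minimizes $V$ on $D$. The directions pointing from $e$ into $D$ form the cone

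$$K=\{d\in\operatorname{lin}\overline D:\ d_i\ge0\text{ whenever }e_i=0\},$$

and $\max_kp_k\cdot d\ge0$ for all $d\in K$. By separation, $\operatorname{conv}\{p_k\}$ meets the dual cone of $K$. Choose $t\in S_q$ with $\sum t_kp_k\cdot d\ge0$ for all $d\in K$.

Take $z_k$ in the relative interior of $T_k$. Every cell containing $z_k$ contains $T_k$. Hence, for small $y$ with $z_k+y\in X$,

$$V(z_k+y)=V(z_k)+p_k\cdot y^\parallel+h_k(y^\perp),$$

where $h_k$ is continuous and conewise linear. All the $h_k$ are defined on the same union of orthants. Put $h_e=\sum t_kh_k$.

Let $D'\ne D$ be a domain with $e\in\overline{D'}$, and let $a\in F_{D'}(e)$. Every piece of $D'$ containing $z_k$ also contains $e$. Applying (3) at $e$ gives

$$p_k\cdot a^\parallel+\nabla h_k\cdot a^\perp\le-\|a\|$$

almost everywhere on the cone corresponding to $D'$, the gradient being taken along that cone. Production rates are nonnegative, so $a^\parallel\in K$. Averaging with the weights $t_k$ yields

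$$\nabla h_e\cdot a^\perp\le-\|a\|.$$

Since $e\in\partial D'$, Assumption 1 bounds $\|a\|$ away from zero. Also $F_{D'}(x)=F_{D'}(e)-C(x-e)$. Therefore, on a small closed cube $N_e$ centred at $e$, the function $h_e((x-e)^\perp)$ has uniformly negative derivative along $F_{D'}$ for every such $D'$. It vanishes on $D$.

Choose the cubes disjoint, and so small that $N_e$ meets only domains whose closure contains $e$. Extend these local functions to a PWA function $h$ on $X$.

*Step 2: flattening near the equilibria.* Choose $r>0$ smaller than the half-widths of the cubes, and such that distinct values of $V$ on $E$ differ by more than $2r$. Put

$$\omega=\min\{\mathrm{dist}_\infty(\cdot,E),r\},\qquad V^\pm=V\pm\omega/2.$$

Both $V^+$ and $V^-$ satisfy (3) with right-hand side $-\|v\|/2$. Let $\tau:\mathbb R\to\mathbb R$ be PWA, with slope zero within $r/4$ of $V(E)$ and slope one elsewhere. Define

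$$U_0=\tau(V^+)+\tau(V^-).$$

Suppose that $V^+(x)$ and $V^-(x)$ both lie in flat intervals of $\tau$. The centres of these intervals differ by at most $3r/2$, so they coincide. It follows that $\omega(x)\le r/2$, and so $x$ lies in one of the cubes.

Take a partition on whose cells $V^\pm$ and $h$ are affine, and such that each $V^\pm(T)$ lies in a closed interval of linearity of $\tau$. There are two kinds of pieces.

1. One of $V^\pm(T)$ is not contained in a flat interval. It then lies in an interval of slope one, so $T$ contains no equilibrium. The derivative of $U_0$ on $T$ is at most $-\|v\|/2$, which is uniformly negative by compactness.
2. Both are contained in flat intervals. Then $\nabla_TU_0=0$ and $T\subset N_e$ for some $e$. If $T$ is a piece of the domain $D$ of $e$, then $h=0$ on $T$ and $T\cap\partial D=\emptyset$. Otherwise $h$ has uniformly negative derivative on $T$.

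For small $\eta>0$, a large multiple $U$ of $U_0+\eta h$ therefore satisfies (16a) or (16b) on every piece.

*Step 3: compactness.* As $\Lambda$ shrinks to $\lambda_0$, every limit point of elements of $\widehat G_D(\Lambda)$ lies in $G_D^{\lambda_0}\times\{C^{\lambda_0}\}$. In particular, $\widehat G_D(\Lambda)$ is eventually empty if $G_D^{\lambda_0}$ is empty.

Condition (16a) does not involve the parameters, and (16b) has a margin. Hence $U^1=\dots=U^L=U$ satisfies (11) and (12) for every $\Lambda$ in some neighbourhood of $\lambda_0$.

Cover $S_L$ by finitely many such neighbourhoods, and let $\mathcal P$ be a common refinement of their partitions. The inequalities persist, because passing to a smaller piece cannot increase $\varepsilon_T$. In any sufficiently fine triangulation of $S_L$, each simplex lies in one of the neighbourhoods. All the inequalities are affine in $x$, so (13) holds. This proves (iii) with PWA solutions, and completes the proof of Theorem 2. ∎

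### D. Functions on the threshold partition

If the equilibria in $X$ are confined to threshold vertices, a simpler argument gives exactness within the class of [1], where some jumps are permitted.

**Proposition 1.** *Let $\mathcal V$ be any linear space of families of quadratics, one for each domain. Suppose that $0\notin F_D^\lambda(x)$ for all $\lambda$, all $D$ with $\dim D>0$ and all $x\in\overline D$. In $\mathrm{LMI}(\mathcal P,\Lambda)$, take the unknowns in $\mathcal V$ and set $\varepsilon_T=1$ on all pieces of positive dimension.*

*Every $\sigma^\lambda$ has a member of $\mathcal V$ satisfying (1), with $T=\overline D$, if and only if these problems are feasible for some partition and all maximal simplices of some finite triangulation of $S_L$.*

*Proof.* Sufficiency follows from (14).

For necessity, scale the function of $\sigma^{\lambda_0}$ so that its derivative is at most $-3$ on the closed domains of positive dimension. As in Step 3, it is at most $-2$ for all elements of $\widehat G_D(\Lambda)$ when $\Lambda$ is close to $\lambda_0$. Fix a sufficiently fine triangulation of $S_L$.

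We are left with finitely many forms satisfying $\bar x^\top Q\bar x\le-1$ on a closed domain. By uniform continuity, $\bar\xi^\top Q\bar\xi'\le0$ whenever $\xi$ and $\xi'$ are close points of that domain, as in [17]. On a fine partition, (13) therefore holds with $M=-\Gamma_T^\top Q\Gamma_T$. ∎

## VII. EXAMPLES

### A. A system for which affine parameter dependence gives only constants

Take two genes with $C=I$, both thresholds equal to $31$, and $X=[0,62]^2$. Put $y=x-(31,31)$. In the four quadrants, ordered counterclockwise from $y>0$, let $\dot y=a_i-y$ with

$$a_1=(-1,\mu),\quad a_2=(-\mu,-1),\quad a_3=(\mu,-1),\quad a_4=(\tfrac12,\mu),\qquad\mu\in[1,30].$$

The STG does not depend on $\mu$. The four half-axes are crossed transversally and lie on a cycle, so the method of [1] requires continuity on them. Assumption 1 holds, and $y=0$ is the only equilibrium.

Let $V^\mu$ be continuous, quadratic on each quadrant, affine in $\mu$, and non-increasing along solutions. We show that it is constant in $y$.

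Subtract $V^\mu(0)$, and write the value at distance $s$ on the $i$th half-axis as $\alpha_is+\beta_is^2$, starting from the positive $y_1$-axis. The passage maps between half-axes are $s\mapsto r_is+O(s^2)$, with $r=(\mu,\mu,1/\mu,1/(2\mu))$. Hence

$$\alpha_1\ge\mu\alpha_2\ge\mu^2\alpha_3\ge\mu\alpha_4\ge\alpha_1/2.$$

The $\alpha_i$ are therefore nonnegative affine functions on $[1,30]$, and

$$128\,\alpha_3(2)\le256\,\alpha_3(16)\le\alpha_1(16)\le15\,\alpha_1(2)\le120\,\alpha_3(2).$$

So $\alpha_3(2)=0$. This forces $\alpha_3\equiv0$, and then all $\alpha_i\equiv0$. The second-order terms now give

$$\beta_1\ge\mu^2\beta_2\ge\mu^4\beta_3\ge\mu^2\beta_4\ge\beta_1/4.$$

The same argument yields $32768\,\beta_3(2)\le960\,\beta_3(2)$, so all $\beta_i\equiv0$. On each quadrant $V^\mu$ is thus a multiple of $y_1y_2$. Monotonicity along a passage between two half-axes makes this multiple zero. The conditions of [1] therefore produce only constants.

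In contrast, let $U_\nu\ge0$ be linear on each quadrant, with slopes $(7\nu^2,6\nu,5,4\nu)$ along the half-axes. Its derivative in the four quadrants is $-U_\nu$ plus, respectively,

$$6\nu\mu-7\nu^2,\qquad5\mu-6\nu,\qquad4\nu-5\mu,\qquad\tfrac72\nu^2-4\nu\mu.$$

These numbers are negative for $0.9\nu\le\mu\le1.15\nu$. Since $(23/18)^{14}>30$, multiples of the functions $U_\nu$ verify condition (iii) with $14$ parameter intervals. Theorem 2 then proves convergence for every $\mu\in[1,30]$.

### B. A bistable system that needs oblique cells

Consider the toggle switch on $X=[0,3]^2$, written in the coordinates $y=x-(1,1)$:

$$\dot y_1=-\operatorname{sign}y_2-y_1,\qquad\dot y_2=-\operatorname{sign}y_1-y_2.$$

There is no sliding on the half-axes. With $s=y_1+y_2$ and $d=y_1-y_2$, put $V=|s|+\big||d|-2\big|$. Then $\dot V\le-2$ where $y_1y_2>0$, and $\dot V=-|\dot s|-|\dot d|$ where $y_1y_2<0$. So $V$ is a strict Lyapunov function on all of $X$, which contains two sinks and a saddle.

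No partition into axis-parallel boxes supports one. Indeed, let $\alpha_1,\dots,\alpha_4$ be its outward slopes along the half-axes at $y=0$. Condition (1) would give

$$\alpha_1+\alpha_2>0,\qquad\alpha_3+\alpha_4>0,\qquad\alpha_2+\alpha_3<0,\qquad\alpha_4+\alpha_1<0,$$

which is contradictory. The polyhedral partitions in Theorem 1 therefore cannot be replaced by additional thresholds.

## VIII. CONCLUSIONS AND FUTURE WORK

A PWA gene network has a continuous strict PWQ Lyapunov function on some finite partition of $X$ exactly when it has the finite length property. Under Assumption 1, robust existence is equivalent to finiteness of the equilibria together with feasibility of finitely many local LMIs on suitable subdivisions. For $X=B$, these conditions imply that every solution of every realization converges to an equilibrium.

The converse statements concern strict functions, and they cover discontinuous ones only in the setting of Proposition 1. In particular, a focus approached along spirals of infinite length must be excluded from $X$. We have given no bound on the size of the subdivisions. Such bounds remain to be studied, as does a finite test for families in which a focal set meets the boundary of its domain.
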